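# How Many Agents Lose from Social Integration in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega (2018) proved that merging marriage markets hurts at most half of the agents under any stable mechanism. His simulations of the men-optimal mechanism put the fraction near one quarter. I determine the asymptotic fraction for every stable mechanism when preferences are independent and uniformly random. Let a community of $n$ men and $n$ women integrate into a society of $N=Kn$ men and $N$ women, with $N=o(n^2)$. Asymptotically, every stable mechanism hurts at least a fraction $q(1-q)$ of the community, where $q\le 1$ solves $q+1/q=1+\sqrt K$. The egalitarian mechanism attains this minimum, and so hurts at most one quarter. The men-optimal mechanism hurts at most $2-\sqrt3\approx 26.8\%$. Both constants are sharp. I also obtain the distribution of individual gains and losses, and the number of losers when unbalanced markets of comparable size merge.

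## 1. Introduction

In the marriage problem of Gale and Shapley (1962), men and women rank each other, and a matching is stable if no man and woman would both rather be together. When several such markets (*communities*) merge into one (*the society*), every agent acquires new potential partners and new rivals. Whether the merger finds support depends on how many agents end up worse off, and by how much.

Ortega (2018) showed that no stable mechanism protects every agent, and then proved two positive results. Stable mechanisms never hurt more than half of the society. Moreover, when balanced communities of equal size have random preferences and use the men-optimal stable matching (MOSM), both sides gain on average. The first result is tight in the worst case, and the second concerns only averages. Neither explains the regularity in his simulations, where close to 25% of the agents lose at every market size that he tried.

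The first aim of this paper is to replace the one-half bound by the exact answer in markets with uniformly random preferences. Suppose that a community has about $n$ agents per side, and that the society has about $N=Kn$ per side, where $N=o(n^2)$. This covers the merger of $\kappa=o(n)$ equal communities. Proposition 1 gives the fractions of men and of women who are hurt under an arbitrary stable mechanism. The mechanism enters through a single number, the factor by which integration improves the men's average rank. For balanced markets, the formula has the following asymptotic consequences (Propositions 2 and 3).

- Losses are unavoidable at almost every preference profile. When two equal communities merge, at least 24.9% of the agents are hurt, however the stable matchings are chosen.
- No stable mechanism hurts fewer agents than the egalitarian one. It hurts at most one quarter of the community, and only about $1/\sqrt K$ of it when $K$ is large.
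- For any fixed number of equal communities, the MOSM hurts more than 25% and at most 26.8% of the agents. This accounts for Ortega's observation.

Proposition 4 treats arbitrary gender ratios, when the community and the society are of comparable size.

The second aim is to pass from average gains to individual ones. In the setting of Proposition 1, the losses of the losers and the gains of the winners are both asymptotically exponential. The scale of the losses is the average rank after integration, and the scale of the gains is the average rank before it (Proposition 5).

Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 counts the losers, and Section 5 measures gains and losses. Section 6 concludes.

## 2. Related Literature

The closest work is Ortega (2018), whose model I use. Ortega (2019) constructs markets in which integration worsens the average rank by nearly $3/8$ of the length of a preference list. Gersbach and Haller (2021) compare the possible numbers of losers in exchange, matching and networking markets. Kumar, Manocha and Ortega (2020) study housing markets under top trading cycles, and bound the expected number of losers under random preferences.

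Aue, Klein and Ortega (2020) approximate the expected gains of students when random school districts of different sizes and imbalances merge. Such averages can be computed from the two markets separately. Counting losers requires the joint distribution of an agent's two outcomes, which are dependent because the same preferences produce both. To my knowledge, neither this distribution nor the limiting fraction of losers has been found before.

For a single random market, Pittel (1989) obtains the average ranks in the MOSM. Pittel (1992) analyzes the egalitarian matching, and shows that the product of the two sides' average ranks is asymptotically the same in all stable matchings. Ashlagi, Kanoria and Leshno (2017) and Pittel (2019) treat unbalanced markets. Ashlagi, Braverman and Zhao (2023) prove that suitably scaled ranks are approximately exponential in every stable matching, for a class of logit preferences.

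My proof starts from Knuth's (1976) integral formula for the probability that a matching is stable. Lennon and Pittel (2009) use a version of it for two matchings of the same market. The strategy of combining a union bound over matchings with a large deviation bound for independent samples is that of Ashlagi, Braverman and Zhao (2023). The step that I add is a division of the couples of the two markets into seven classes, for which the union bound factors into seven Poisson-type terms. The joint law that results is the bivariate exponential of Marshall and Olkin (1967).

## 3. Model

A society $S$ is divided into disjoint communities. For $P$ a community or the society, $M^P$ and $W^P$ are its sets of men and women. Each agent strictly ranks all agents of the other gender in $S$, and prefers any of them to being single.

### 3.1. Stable Mechanisms

**Definition 1.** A matching of $P$ is *stable* if no man and woman of $P$ prefer each other to their assignments. A *stable mechanism* selects, for every preference profile, a stable matching of each community and a stable matching of $S$.

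The selection may depend on the whole profile. Every stable matching of $P$ has $\min(|M^P|,|W^P|)$ couples.

The *men-optimal* mechanism always selects the MOSM. The *egalitarian* mechanism selects in each $P$ a stable matching that minimizes the sum of all agents' ranks of their partners. Here ranks are computed, and ties are broken, using only the preferences within $P$. Such a matching can be found in polynomial time (Irving, Leather and Gusfield, 1987).

Fix a community $C$. Let $\mu'$ be its matching before integration, and let $\mu$ be the matching of $S$. Primes always refer to the situation before integration.

**Definition 2.** An agent of $C$ is *hurt* if he or she strictly prefers $\mu'$ to $\mu$. The fraction of the agents of $C$ who are hurt is denoted by $h$.

Unless stated otherwise, the *rank* of a man is the position of his wife in his list of all women of $S$. A single man has rank $L=|W^S|+1$. Let $r'_M$ be the average rank of the men of $C$ under $\mu'$, and let $r_M$ be the average rank of the men of $S$ under $\mu$. Define $r'_W$ and $r_W$ in the same way, and put
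$$g=r'_M/r_M .$$

### 3.2. Random Markets

From now on, all preference lists are independent and uniformly random. Write
$$n=\min(|M^C|,|W^C|),\qquad N=\max(|M^S|,|W^S|),\qquad K=N/n .$$
All asymptotic statements concern sequences of markets with
$$N=o(n^2),\qquad |M^C|+|W^C|=O(n).$$
In particular $n\to\infty$. The symbol $o_P(1)$ denotes a term that tends to zero in probability, and $a\simeq b$ means $a/b=1+o_P(1)$.

**Definition 3.** The markets are *balanced* if $|M^C|=|W^C|$ and $|M^S|=|W^S|$. They are *nearly balanced* if both gender ratios tend to one.

The results are stated for one community. The fraction hurt in the society is a weighted average of the fractions hurt in its communities. The error terms are bounded, so the results pass to the society whenever all its communities satisfy the assumptions uniformly.

I generate the preferences from independent *costs* $X_{ij},Y_{ij}$, uniform on $[0,1]$. Man $i$ prefers women $j$ with lower $X_{ij}$, and woman $j$ prefers men $i$ with lower $Y_{ij}$. Ties have probability zero and are ignored.

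Let $x_i$ and $y_j$ be the agents' costs under $\mu$, and let $x'_i$ and $y'_j$ be their costs under $\mu'$. A single agent has cost $1$. For agents outside $C$, set $x'_i=0$ and $y'_j=0$. The total costs are
$$s=\sum_i x_i,\qquad t=\sum_j y_j,\qquad s'=\sum_i x'_i,\qquad t'=\sum_j y'_j .$$

Given the preference profile, the sorted costs of different men are independent sets of uniform order statistics. Assign cost $0$ to rank $0$. If $\Delta$ is $L$ times the gap between a man's costs at two ranks that are $d$ apart, then, conditionally on the profile,
$$\mathbb E\Delta=d,\qquad \operatorname{Var}\Delta=\frac{d(L-d)}{L+1}\le d. \tag{1}$$
A mechanism depends only on the profile. Chebyshev's inequality therefore gives
$$Ls\simeq |M^S|\,r_M,\qquad Ls'\simeq |M^C|\,r'_M, \tag{2}$$
and likewise for women.

## 4. Results

The results rest on one lemma, which needs a classification of couples. For each man $i$, define the disjoint intervals
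$$I_i^0=[0,\min(x_i,x'_i)],\qquad I_i^1=(\min(x_i,x'_i),x_i],\qquad I_i^2=(\min(x_i,x'_i),x'_i].$$
Define $J_j^0,J_j^1,J_j^2$ for each woman $j$ in the same way. Put $A_a=\sum_i|I_i^a|$ and $B_b=\sum_j|J_j^b|$, so that
$$s=A_0+A_1,\qquad s'=A_0+A_2,\qquad t=B_0+B_1,\qquad t'=B_0+B_2 .$$

A couple $(i,j)\in\mu\cup\mu'$ has *class* $ab$ if $X_{ij}\in I_i^a$ and $Y_{ij}\in J_j^b$. Couples of $\mu$ have $a,b\in\{0,1\}$, and couples of $\mu'$ have $a,b\in\{0,2\}$. The possible classes thus form the set
$$T=\{00,01,10,11,02,20,22\}.$$
Let $k_{ab}$ be the number of couples of class $ab$.

Suppose that both matchings are stable. A couple of class $00$ lies inside $C$, and if it belonged to only one matching it would block the other. Hence class $00$ consists exactly of the couples common to $\mu$ and $\mu'$.

A man of $C$ who is married in at least one matching belongs to exactly one couple with $a=0$, the one he likes best. Its class is $00$ if he keeps his wife, $01$ if he gains, and $02$ if he is hurt. So $k_{02}$ men of $C$ are hurt and, symmetrically, $k_{20}$ women.

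Finally, let $\Lambda_B$ be the law of
$$\big(\min(\xi_0,\xi_1,1),\ \min(\xi_0,\xi_2,1)\big),$$
where $\xi_0,\xi_1,\xi_2$ are independent exponential variables with rates $B_0,B_1,B_2$. A variable with rate zero is infinite. Define $\Lambda_A$ in the same way.

**Lemma 1.** *Let $N$ be sufficiently large, and let $C$ have any size, including $C=S$. With probability at least $1-e^{-\sqrt N}$, the following hold for all pairs of stable matchings $\mu$ of $S$ and $\mu'$ of $C$.*

*(i) For every $ab\in T$, $\ \big|\sqrt{k_{ab}}-\sqrt{A_aB_b}\big|\le 4N^{1/4}$.*

*(ii) For every closed half-plane $H$, the fraction of men of $C$ with $(x_i,x'_i)\in H$ is within $21N^{1/4}/\sqrt n$ of $\Lambda_B(H)$. The same holds for the women of $C$, with $(y_j,y'_j)$ and $\Lambda_A$.*

*Proof.* I bound the expected number of stable pairs that violate the lemma. Sums and products over classes run over $T$, and $0^0=1$.

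*Step 1: cells.* Let $\delta=N^{-2}$. Let $\bar A_a$ and $\bar B_b$ be the smallest multiples of $\delta$ strictly greater than $A_a$ and $B_b$. A *cell* is a value of $(k,\bar A,\bar B)$. Since $A_a,B_b\le N$ and $\sum k_{ab}\le 2N$, there are $N^{O(1)}$ cells.

Fix a cell, and put $z_{ab}=\bar A_a\bar B_b$ and $Z=\sum z_{ab}$. Within the cell, $0\le z_{ab}-A_aB_b\le 3/N$. Hence $Q=\sum A_aB_b$ satisfies $Z-1\le Q\le Z$.

*Step 2: the probability of stability.* Fix two matchings $\mu,\mu'$, and condition on the costs of their couples. These costs determine the intervals and the classes. I discard the outcomes in which some couple of class $00$ is not common to both matchings, as they are unstable.

A pair $(i,j)\notin\mu\cup\mu'$ blocks one of the matchings exactly when $(X_{ij},Y_{ij})$ falls in
$$[0,x_i]\times[0,y_j]\ \cup\ [0,x'_i]\times[0,y'_j].$$
This region has area $F_{ij}=\sum_{ab}|I_i^a||J_j^b|$, and $\sum_{i,j}F_{ij}=Q$.

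The sum of $x_iy_j$ over the couples of any matching is at most $\min(s,t)\le\sqrt{st}\le\sqrt Q$. The same bound holds for $x'_iy'_j$. So the couples of $\mu\cup\mu'$ contribute at most $4\sqrt Q$ to $\sum F_{ij}$. Within the cell, the conditional probability that both matchings are stable is therefore at most
$$\prod_{(i,j)\notin\mu\cup\mu'}(1-F_{ij})\le e^{-Q+4\sqrt Q}\le e^{1-Z+4\sqrt Z}. \tag{3}$$

*Step 3: records.* An agent belongs to at most two couples. The agent's *record* lists, for each of them, its class and the agent's own cost. The record determines the agent's three intervals. Let $\lambda$ denote the measure on records, and on vectors of records, that is counting measure in the classes and Lebesgue measure in the costs.

Choose any rates $\rho_{ab}\ge0$, and generate a random record for a man by the following process on the time interval $[0,1]$.

- He starts in state $0$ if he belongs to $C$, and in state $1$ otherwise.
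- In state $a$, a couple of class $ab\in T$ arrives at rate $\rho_{ab}$. Its cost is its arrival time.
- Class $01$ moves him to state $2$, and class $02$ moves him to state $1$. Any other arrival ends the process, as does reaching time $1$.

The possible paths of this process are exactly the possible records, and the time spent in state $a$ is $|I_i^a|$. Run the process independently for all men, and call the resulting law $\mathbb P_\rho$. Its density with respect to $\lambda$ is
$$\prod\rho_{ab}^{k_{ab}}e^{-\rho_{ab}A_a}.$$

Let $R_M$ be the set of men's record vectors that agree with the values $k$ and $\bar A$ of the cell. Assume that $\rho_{ab}>0$ whenever $k_{ab}>0$. Since $A_a\le\bar A_a$, every measurable set $\mathcal E$ of men's record vectors satisfies
$$\lambda(R_M\cap\mathcal E)\le \mathbb P_\rho(\mathcal E)\prod\rho_{ab}^{-k_{ab}}e^{\rho_{ab}\bar A_a}. \tag{4}$$
Define $R_W$ for the women in the same way. The symmetric argument, with rates $k_{ab}/\bar B_b$, gives
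$$\lambda(R_W)\le\prod\big(e\bar B_b/k_{ab}\big)^{k_{ab}}. \tag{5}$$

*Step 4: the first moment.* Given all records, the pair $(\mu,\mu')$ is determined by one bijection for each class, between the $k_{ab}$ men and the $k_{ab}$ women who list that class. So at most $\prod k_{ab}!$ pairs share the same records. For a fixed pair, the costs of its couples have joint density one, and they are precisely the continuous coordinates of the records.

Multiply (3), (4) and (5) by $\prod k_{ab}!$, and use $k!\le e(k+1)(k/e)^k$. The expected number of stable pairs in the cell whose men's records lie in $\mathcal E$ is then at most
$$N^{O(1)}\,e^{4\sqrt Z}\;\mathbb P_\rho(\mathcal E)\prod\Big(\frac{\bar B_b}{\rho_{ab}}\Big)^{k_{ab}}e^{\rho_{ab}\bar A_a-z_{ab}}. \tag{6}$$
The two parts of the lemma come from two choices of $\rho$.

*Step 5: part (i).* Take $\rho_{ab}=k_{ab}/\bar A_a$, and let $\mathcal E$ be the whole space. The product in (6) becomes $\prod(z_{ab}/k_{ab})^{k_{ab}}e^{k_{ab}-z_{ab}}$. Because $\log y\le2(\sqrt y-1)$, it is at most $e^{-D^2}$, where
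$$D^2=\sum\big(\sqrt{z_{ab}}-\sqrt{k_{ab}}\big)^2 .$$
The triangle inequality gives $\sqrt Z\le D+\sqrt{2N}$. Thus (6) is at most
$$N^{O(1)}\exp\big(-D^2+4D+4\sqrt{2N}\big).$$
For large $N$, the cells with $D\ge3N^{1/4}$ contribute at most $e^{-2\sqrt N}$ in total. In every other cell, (i) holds and $\sqrt Z\le2\sqrt N$.

*Step 6: part (ii).* In a cell with $D<3N^{1/4}$, take $\rho_{ab}=\bar B_b$. The product in (6) now equals one. By the memoryless property, the points $(x_i,x'_i)$ with $i\in M^C$ are independent under $\mathbb P_\rho$, with law $\Lambda_{\bar B}$.

I use the Vapnik–Chervonenkis inequality for half-planes (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). For $\nu$ independent, identically distributed points in the plane, the probability that the empirical frequency of some closed half-plane differs from its probability by more than $\varepsilon$ is at most $8(\nu+1)^3e^{-\nu\varepsilon^2/32}$.

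Let $\mathcal E$ be this event, with $\nu=|M^C|\ge n$ and $\varepsilon=20N^{1/4}/\sqrt n$. Then (6) is at most $N^{O(1)}e^{8\sqrt N-12.5\sqrt N}$. Raising a rate by at most $\delta$ changes the law of $\min(\xi_b,1)$ by at most $\delta$ in total variation. So $\Lambda_{\bar B}$ and $\Lambda_B$ differ by at most $3\delta$ on every set. Summing over the cells, and repeating the argument for the women, completes the proof. ∎

In the remaining proofs I work on the event that Lemma 1 holds both for $C$ and for $S$ in place of $C$. Three consequences will be used repeatedly.

First, every couple of a class other than $11$ has a member in $C$, so these classes have $O(n)$ couples. Since $N=o(n^2)$, part (i) gives
$$A_aB_b=k_{ab}+o(n)\quad(ab\ne11),\qquad A_1B_1=k_{11}+o(N). \tag{7}$$
Second, summing (7) over the classes of each matching gives
$$st=|\mu|+o(N),\qquad s't'=n+o(n), \tag{8}$$
where $|\mu|$ is the number of couples in $\mu$. In balanced markets this is Pittel's (1992) law of the hyperbola. Third, apply part (ii) to the half-plane where the second coordinate is at least $1$. Up to $o(1)$, the fractions of men and of women who are single are, respectively,
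$$e^{-t'}\text{ and }e^{-s'}\ \text{ in }C\text{ under }\mu',\qquad e^{-t}\text{ and }e^{-s}\ \text{ in }S\text{ under }\mu. \tag{9}$$

The main result follows by solving these relations.

**Proposition 1.** *Let the random markets be nearly balanced, with $N=o(n^2)$, and take any stable mechanism. Define $p\in(0,1]$ by*
$$\frac{(1+p)^2}{p}=(1+g)\Big(1+\frac Kg\Big).$$
*Up to $o_P(1)$, a fraction $p$ of the community keep their spouses, and the fractions of its men and of its women who are hurt are*
$$\ell_M=\frac{1+p}{1+g}-p,\qquad \ell_W=\frac{1+p}{1+K/g}-p .$$
*Consequently,*
$$h=\frac12-\frac p2-\frac{(K-1)\,p}{2(1+p)}+o_P(1). \tag{10}$$

*Proof.* The number $p$ is well defined because $(1+g)(1+K/g)\ge(1+\sqrt K)^2\ge4$. By (2) and (8),
$$t/t'\simeq g,\qquad s/s'\simeq K/g . \tag{11}$$

The sum $k_{00}+k_{01}+k_{02}$ counts the men of $C$ who are married in at least one matching, so it equals $n+o(n)$. The same is true of $k_{00}+k_{10}+k_{20}$. By (7),
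$$A_0(t+t'-B_0)=n+o(n),\qquad B_0(s+s'-A_0)=n+o(n).$$
Put $u=A_0/s'$ and $v=B_0/t'$, both of which lie in $[0,1]$. Dividing by $s't'$ and using (11) gives
$$u(1+g)=1+uv+o_P(1),\qquad v(1+K/g)=1+uv+o_P(1). \tag{12}$$

Multiplying these two equations shows that
$$\frac{uv}{(1+uv)^2}=\frac{p}{(1+p)^2}+o_P(1).$$
The map $y\mapsto y/(1+y)^2$ is a homeomorphism from $[0,1]$ onto $[0,1/4]$, so $uv=p+o_P(1)$. Then (12) gives $u=\ell_M+p+o_P(1)$ and $v=\ell_W+p+o_P(1)$. By (7) and (8),
$$\frac{k_{00}}n=uv+o(1),\qquad \frac{k_{02}}n=u(1-v)+o(1),\qquad \frac{k_{20}}n=v(1-u)+o(1).$$
These are the three fractions claimed. Finally, $h=(\ell_M+\ell_W)/2+o_P(1)$, and (10) follows from
$$\frac1{1+g}+\frac1{1+K/g}=1-\frac{K-1}{(1+g)(1+K/g)}=1-\frac{(K-1)p}{(1+p)^2}. \qquad ∎$$

Equation (10) shows exactly how much slack there is in the one-half bound. Stability prevents both members of a former couple from being hurt. The two subtracted terms come from the couples who stay together and from those in which both members gain.

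The continuity argument in the proof also shows that multiplying $g$ by $1+o_P(1)$ changes $p$, $\ell_M$ and $\ell_W$ by $o_P(1)$. So it suffices to know $g$ to first order. For this I use two results on a random market with $\nu$ men and $\nu$ women, with ranks computed within that market.

- **(P1)** In the stable matching that is optimal for one side, that side's average rank is $\simeq\log\nu$ (Pittel, 1989).
- **(P2)** Some stable matching has total rank, over both sides, equal to $(2+o_P(1))\nu^{3/2}$ (Pittel, 1992).

If a matching depends only on the preferences within its market, the argument for (2) applies inside that market. Each side's total cost is then $\simeq$ its average rank within the market.

**Proposition 2.** *Let the random markets be balanced, with $N=o(n^2)$, and let $q\in(0,1]$ solve $q+1/q=1+\sqrt K$.*

*(a) Every stable mechanism has $h\ge q(1-q)-o_P(1)$.*

*(b) The egalitarian mechanism has $h=q(1-q)+o_P(1)$. In particular $h\le\frac14+o_P(1)$, and the constant $\frac14$ is attained when $K\to\frac94$.*

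*(c) A mechanism that selects the MOSM before integration and the women-optimal matching afterwards has $h=\frac12+o_P(1)$.*

*Proof.* (a) The main term of (10) is decreasing in $p$. In turn, $p$ is largest when $(1+g)(1+K/g)$ is smallest, that is, at $g=\sqrt K$. There $(1+p)/\sqrt p=1+\sqrt K$. So $p=q^2$ and $\ell_M=\ell_W=q-q^2$.

(b) By (P2), $s+t\le(2+o_P(1))\sqrt N$. By (8), $st\simeq N$. Hence $(\sqrt s-\sqrt t)^2=o_P(\sqrt N)$, and $s\simeq t\simeq\sqrt N$. In the same way $s'\simeq t'\simeq\sqrt n$. Now (11) gives $g\simeq\sqrt K$. The maximum of $q(1-q)$ is at $q=1/2$, which corresponds to $K=9/4$.

(c) By (P1) and (8), $t\simeq\log N$ and $t'\simeq n/\log n$. So $g\to0$ in probability. Therefore $p\to0$, $\ell_M\to1$ and $\ell_W\to0$. ∎

Part (a) applies to the mechanism that inspects the whole profile and picks the two stable matchings that hurt the fewest agents of $C$. By part (b), this coordination does asymptotically no better than letting each market pick its own egalitarian matching. Part (c) shows that stability alone guarantees nothing below one half, even in random markets.

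**Proposition 3.** *Let the random markets be balanced, with $N=o(n^2)$, and use the men-optimal mechanism.*

*(a) If $K$ is bounded, put $p=K-\sqrt{K^2-1}$. Up to $o_P(1)$, a fraction $p(1-p)/(1+p)$ of the men of $C$ and a fraction $(1-p)/2$ of its women are hurt, and*
$$h=\frac{(1-p)(1+3p)}{4(1+p)}+o_P(1).$$

*(b) If $K\to\infty$, a vanishing fraction of the men of $C$ are hurt, and*
$$h=\frac{\log n}{2(\log n+\log N)}+o_P(1).$$

*(c) In all cases $h\le2-\sqrt3+o_P(1)$, and this constant is sharp.*

*Proof.* By (P1) and (11), $K/g\simeq\log N/\log n$.

(a) If $K$ is bounded, we may take $g=K$ in Proposition 1. The equation for $p$ becomes $(1+p)^2=2p(1+K)$, whose root in $(0,1]$ is $K-\sqrt{K^2-1}$. The equation also gives $(1+p)/(1+K)=2p/(1+p)$, and the formulas follow.

(b) Since $N=o(n^2)$, the ratio $\log N/\log n$ eventually lies in $[1,2]$. So $g\to\infty$ and $p\to0$. Hence $\ell_M\to0$ and $\ell_W=\log n/(\log n+\log N)+o_P(1)$.

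(c) By passing to subsequences, it is enough to consider cases (a) and (b). The main term in (b) is at most $1/4$. The main term in (a) equals
$$2-\frac{3(1+p)}4-\frac1{1+p}\le2-\sqrt3 .$$
Equality holds at $1+p=2/\sqrt3$, which corresponds to $K\approx3.31$. ∎

The expression in (a) exceeds $1/4$ exactly when $p<1/3$, that is, when $K>5/3$. So for any fixed number $\kappa\ge2$ of equal communities, the limiting fraction lies in $(1/4,\,2-\sqrt3\,]$.

I now drop the assumption of balance. Up to exchanging the genders, the next proposition covers every pattern of limiting gender ratios that Proposition 1 does not. Let $\varphi(y)=(1-e^{-y})/y$.

**Proposition 4.** *Suppose that $|M^C|,|W^C|,|M^S|,|W^S|$, divided by $n$, converge to finite limits $m,w,\bar m,\bar w$, with $m<\bar m$ and $w<\bar w$. In random markets, the following hold for every stable mechanism.*

*(a) Let $w>m$ and $\bar w>\bar m$. Put*
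$$\sigma=\log\frac{\bar w}{\bar w-\bar m},\qquad \sigma'=\log\frac{w}{w-m},\qquad \tau=\frac{\bar m}{\sigma},\qquad \tau'=\frac m{\sigma'} .$$
*The equations*
$$U(\tau+\tau'-V)=m,\qquad V=w\,\varphi(\sigma+\sigma'-U)$$
*have a unique solution with $U\in[0,\sigma']$. The numbers of men and of women of $C$ who are hurt, divided by $n$, converge in probability to $U(\tau'-V)$ and $V(\sigma'-U)$.*

*(b) Let $w\ge m$ and $\bar w\le\bar m$, with at least one inequality strict. Then all but $o_P(n)$ of the men of $C$ are hurt, and only $o_P(n)$ of its women are.*

*Proof.* (a) By (9), $s\to\sigma$ and $s'\to\sigma'$. By (8), $t/n\to\tau$ and $t'/n\to\tau'$. So $(A_0,B_0/n)$ is bounded. Let $(U,V)$ be a limit point along any sequence of outcomes that satisfy Lemma 1. Then $U\in[0,\sigma']$.

All but $o(n)$ of the men of $C$ are married under $\mu'$, so (7) gives $U(\tau+\tau'-V)=m$. Next, apply Lemma 1(ii) to the half-plane $y+y'\ge2$. It shows that the fraction of the women of $C$ who are single in both matchings is $e^{-(s+s'-A_0)}+o(1)$. The other women of $C$ number $k_{00}+k_{10}+k_{20}$, so (7) gives
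$$V(\sigma+\sigma'-U)=w\big(1-e^{-(\sigma+\sigma'-U)}\big).$$
This is the second equation.

For uniqueness, write the system as $U=G(U)$, where
$$G(U)=\frac{m}{\tau+\tau'-w\varphi(\sigma+\sigma'-U)} .$$
The function $\varphi(y)=\int_0^1e^{-y\theta}\,d\theta$ is decreasing and convex, and $w\varphi(\sigma)=\tau w/\bar w<\tau$. On $[0,\sigma']$, the denominator of $G$ is therefore concave and greater than $\tau'$. Hence $G$ is convex, $G(0)>0$, and $G(\sigma')<m/\tau'=\sigma'$. It follows that $G(U)-U$ has exactly one zero in $[0,\sigma']$.

Thus $(A_0,B_0/n)$ converges to the solution. The claim follows from (7), because $A_0B_2=A_0(t'-B_0)$ and $A_2B_0=(s'-A_0)B_0$.

(b) If $w>m$, then (9) gives $s'=O(1)$ and $s\to\infty$, so $t=o(n)$ by (8). If $\bar w<\bar m$, then (9) gives $t=O(1)$ and $t'\to\infty$, so $s'=o(n)$. In both cases $s't=o(n)$.

Since $A_0B_0+A_0B_1+A_2B_0\le s't$, equation (7) yields $k_{00}+k_{01}+k_{20}=o(n)$. Together with $k_{00}+k_{01}+k_{02}=|M^C|-o(n)$, this proves the claim. ∎

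For example, when two equal communities with two women per man merge, about 6.8% of the men and 22.8% of the women are hurt.

## 5. Individual Gains and Losses from Integration

Ortega (2018, Proposition 4) estimates the mean change in rank under the MOSM. The next result gives the whole distribution of this change, under any stable mechanism. For a man $i$ of $C$, let $d_i$ be his rank after integration minus his rank before. A positive value is a loss.

**Proposition 5.** *Under the assumptions of Proposition 1, the following hold for men, and symmetrically for women.*

*(a) For every fixed $\theta>0$,*
$$\frac1n\big|\{i\in M^C: d_i\ge\theta r_M\}\big|=\ell_M\,e^{-\theta}+o_P(1),$$
$$\frac1n\big|\{i\in M^C: -d_i\ge\theta r'_M\}\big|=(1-p-\ell_M)\,e^{-\theta}+o_P(1).$$

*(b) If $K$ is bounded, then $\ \sum_{i\in M^C}\max(d_i,0)=n\,r_M\,(\ell_M+o_P(1))$.*

*Proof.* (a) A vanishing fraction of agents are single, so $s,t,s',t'\to\infty$ by (9). By (2) and (8),
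$$r_M\simeq L/t\simeq s,\qquad r'_M\simeq L/t'\simeq Ks'. \tag{13}$$
In particular, both average ranks tend to infinity in probability.

The truncation at $1$ in the definition of $\Lambda_B$ matters with probability at most $e^{-t}+e^{-t'}=o(1)$. Without it, the first coordinate exceeds the second exactly when $\xi_2$ is the smallest of the three variables. By (7), this has probability
$$\frac{A_0B_2}{A_0(B_0+B_1+B_2)}=\frac{k_{02}}n+o(1)=\ell_M+o_P(1).$$
Given this event, the difference of the coordinates is exponential with rate $B_0+B_1=t$. By Lemma 1(ii), the fraction of men of $C$ with $x_i-x'_i\ge\theta/t$ is therefore $\ell_Me^{-\theta}+o_P(1)$, uniformly in $\theta>0$.

Likewise, the second coordinate exceeds the first with probability $k_{01}/n+o(1)=1-p-\ell_M+o_P(1)$. In that case the difference has rate $t'$.

It remains to pass from costs to ranks. Let $r$ be $r_M$ or $r'_M$, and fix $\eta>0$. Given the profile, (1) and Chebyshev's inequality show that
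$$|L(x_i-x'_i)-d_i|\le\eta\max(|d_i|,r)$$
fails with probability at most $1/(\eta^2r)$. So this inequality holds for all but $o_P(n)$ men of $C$. Using (13) and letting $\eta\to0$ proves (a).

(b) Apply Lemma 1(ii) to $S$, and pass from costs to ranks in the same way. The ranks of the men of $S$ under $\mu$, divided by $r_M$, have an empirical distribution that converges in probability to the exponential law with mean one.

Fix $R>0$. These normalized ranks average exactly one, and their truncations at $R$ average $1-e^{-R}+o_P(1)$. So their excess over $R$ averages $e^{-R}+o_P(1)$. A man's loss is smaller than his rank under $\mu$. Hence the excess of $d_i/r_M$ over $R$, averaged over $M^C$, is at most $Ke^{-R}+o_P(1)$.

Integrating (a) over $\theta\in(0,R)$ shows that the numbers $\max(d_i,0)/r_M$, truncated at $R$, average $\ell_M(1-e^{-R})+o_P(1)$. Letting $R\to\infty$ proves (b). ∎

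The distribution in part (a) has mean $(1-p-\ell_M)r'_M-\ell_Mr_M=r'_M-r_M$ when read as a gain. This is the difference of average ranks that Ortega studies.

Part (b) explains the asymmetry between the genders in his simulations. Take the MOSM and a fixed number $\kappa\ge2$ of equal, balanced communities. The average loss of the men who are hurt is then $\simeq\log N$, while that of the women who are hurt is $\simeq N/\log N$.

## 6. Conclusion

In balanced random markets with $N=o(n^2)$, the asymptotic fraction of a community that a stable mechanism hurts lies between $q(1-q)$ and $1/2$, and both ends are attained. The MOSM is close to the lower end when two equal communities merge. When many merge it is far from optimal: with one hundred large communities it hurts 25.1% of the agents, against 8.3% for the egalitarian mechanism.

Three cases are not covered by the proofs above.

*1. Correlated preferences.* Ortega's simulations give similar fractions when preferences are correlated. Lemma 1 relies on uniform costs, so it does not explain that finding.

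*2. Many-to-one matching.* An agent with several seats has a longer record, and the equations of Proposition 1 would have to be replaced.

*3. Very small communities.* The error term in (3) is of order $\sqrt N$, and it must be small compared with $n$. This is the source of the restriction $N=o(n^2)$.

## Appendix

Table 1 evaluates Propositions 2 and 3 for $\kappa$ equal, balanced communities as $n\to\infty$.

**Table 1.** Limiting percentage of agents hurt.

| $\kappa$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Egalitarian (the minimum) | 24.9 | 24.6 | 23.6 | 22.6 | 19.0 | 8.3 |
| MOSM, all agents | 26.0 | 26.8 | 26.7 | 26.6 | 26.0 | 25.1 |
| MOSM, men | 15.5 | 12.1 | 9.8 | 8.2 | 4.5 | 0.5 |
| MOSM, women | 36.6 | 41.4 | 43.6 | 44.9 | 47.5 | 49.7 |

The ratio $\log N/\log n$ approaches one slowly. Table 2 therefore evaluates (10) at $g=K\log n/\log N$, and compares it with the simulations in Ortega (2018, Table 1). The comparison is only an illustration and plays no part in the proofs.

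**Table 2.** Percentage hurt under the MOSM, $n=500$.

| $\kappa$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Equation (10) | 25.5 | 25.7 | 25.3 | 24.8 |
| Ortega's simulations | 25.5 | 26.0 | 25.6 | 25.1 |
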